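\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\thesection.\alph{subsection}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{df}[lem]{Definition}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\bx}{\hfill$\blacksquare$\medskip}

\title{On the Stability of Spin Glass States\\ at a Real Number of Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aizenman--Contucci identities are obtained by setting $r=0$ in a
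polynomial in the number $r$ of real replicas. We ask which overlap
distributions satisfy the corresponding identities, for all powers of the
overlap, at other real values of $r$. For $r>1$ only constant overlaps do.
For $0<r<1$ the identities force ultrametricity, and they have exactly one
solution for each law on $[0,1]$ of a single overlap. For $r<0$
ultrametricity can fail, even under the stronger identities of replica
equivalence. We find all the solutions of the latter: independent Ruelle
cascades are attached, with Poisson--Dirichlet weights, to points drawn from
a measure in Hilbert space which has the same overlap distribution as seen
from almost every one of its points. Using this classification we prove a
Parisi formula for all the negative moments of the partition function of the
Sherrington--Kirkpatrick model in an external field, and of the mixed
$p$-spin Ising models with a convex polynomial covariance.
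\end{abstract}

\section{Introduction}

Take $N$ spins $\sigma_i=\pm1$ and a centered Gaussian Hamiltonian with
\begin{equation}
\Av\big(H_N(\sigma)H_N(\sigma')\big)=N\xi(q_{\sigma,\sigma'}),\qquad
q_{\sigma,\sigma'}=\frac1N\sum_i\sigma_i\sigma_i' ,
\end{equation}
where $\Av$ is the average over the disorder. The partition function is
$Z_N=\sum_\sigma\exp(H_N(\sigma)+h\sum_i\sigma_i)$. The choice
$\xi(q)=\beta^2q^2/2$ gives the Sherrington--Kirkpatrick (SK) model.

Aizenman and Contucci \cite{AC} deduced from the continuity of the quenched
state $E$ in the temperature that an infinite family of overlap polynomials
has mean zero. They also gave a rule which generates the family. One
multiplies an overlap monomial $Q$ by $M_r=\sum_{i\ne j\le r}q_{i,j}^2$,
computes the expectation for large integers $r$, and sets $r=0$ in the
resulting polynomial. As $E(M_r)=r(r-1)E(q_{1,2}^2)$, their identities are
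the case $r=0$ of
\begin{equation}\label{intro}
E(QM_r)=E(Q)\,E(M_r).
\end{equation}
This says that the sum of the entries of the $r\times r$ overlap matrix does
not fluctuate. The same requirement for each row is the {\em replica
equivalence} mentioned at the end of \cite{AC}; see \cite{Pa}.

Both conditions make sense at every real $r$, where they pertain to the
ensemble in which the disorder is weighted by $Z_N^r$. We ask what their
solutions are, when they are imposed for every power of the overlap. The
results are as follows.
\begin{itemize}
\item[1)] For $r>1$, condition \eqref{intro} forces the overlap to be
constant (Proposition~\ref{large}).
\item[2)] For $0<r<1$, it implies replica equivalence and ultrametricity.
There is exactly one solution for each law of $q_{1,2}$ on $[0,1]$, and there
are no others (Theorem~\ref{pos}). In contrast with $r=0$, a nontrivial
mixture of distinct solutions is never a solution.
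\item[3)] For $r<0$, even replica equivalence implies neither ultrametricity
nor uniqueness. We determine all the replica equivalent states
(Theorem~\ref{neg}). They are ultrametric above an explicit quantile of the
overlap. Below it, they can have the geometry of a sphere or of any regular
graph.
\item[4)] For $r<0$, any $h$, and any nonlinear polynomial $\xi$ with
nonnegative coefficients which is convex on $[-1,1]$, the limit of
$(rN)^{-1}\ln\Av Z_N^r$ exists and is given by a Parisi formula
(Theorem~\ref{formula}). The proof obtains from 3) a variational principle
over a class of non-ultrametric states, and then shows that the minimum is
attained at an ultrametric one.
\end{itemize}

At $r=0$ replica equivalence is the system of Ghirlanda--Guerra identities
\cite{GG}. By Panchenko's theorem \cite{P1,P2} its solutions are the Ruelle
cascades \cite{R}. Its relation with stability was studied in
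\cite{A,AA,ACh}, and the quenched state of the unperturbed SK model was
recently identified in \cite{AL}. We borrow from \cite{AA,A} the idea of
following a deformation for a long time, and from \cite{P1} the duplication
of replicas. At negative $r$ duplication stops at a threshold, and the
classification describes what happens below that threshold.

Nonzero replica numbers were studied by Kondor \cite{K}, and negative ones by
Dotsenko, Franz and M\'ezard \cite{DFM}. The closest rigorous work is that of
Talagrand \cite{T}. He carried the Guerra and Aizenman--Sims--Starr schemes
over to the weighted ensemble and computed the limit in 4) for $r\ge0$; see
\cite{Pei} for recent work on that range. Our upper bound follows these
schemes. For the SK model at $h=0$ the limit does not depend on $r<0$; see
\cite{DFM,T}. To our knowledge the formula for $r<0$ in a field had not been
proved. The estimates of the Appendix use the log-concavity of the disorder
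conditioned on the replicas, an idea found in \cite{H,BM,CHI}.

\section{Stability at a real number of replicas}

\subsection{Notation and definitions}

A {\em state} $E$ is the law of a positive semidefinite symmetric array
$(q_{i,j})_{i,j\ge1}$, with unit diagonal, which is invariant under finite
relabelings of the replicas. By the Dovbysh--Sudakov theorem \cite{P2},
$q_{i,j}=\sigma^i\cdot\sigma^j$ for $i\neq j$, where the $\sigma^i$ are
independent samples from a random probability measure $G$ on the unit ball of
a Hilbert space. We write $\la-\ra$ for the average over the samples, $\Av$
for the other averages, $\zeta$ for the law of $q_{1,2}$, and $\F_n$ for the
$\sigma$-algebra of the overlaps among the first $n$ replicas.

Let $f_{i,j}=f(q_{i,j})$, $M_r=\sum_{i\ne j\le r}f_{i,j}$ and
$D_r=\sum_{j=2}^rf_{1,j}$. If $Q$ depends on the first $n\ge1$ replicas and
$r\ge n+2$ is an integer, then
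\begin{align}
E(QM_r)&=E\Big(Q\Big[\sum_{i\ne j\le n}f_{i,j}+2(r-n)\sum_{i\le n}f_{i,n+1}
+(r-n)(r-n-1)f_{n+1,n+2}\Big]\Big),\label{M}\\
E(QD_r)&=E\Big(Q\Big[\sum_{j=2}^nf_{1,j}+(r-n)f_{1,n+1}\Big]\Big).\label{D}
\end{align}
For real $r$ the right sides define the left sides.

\begin{df}
A state is $r$-stable if $E(QM_r)=r(r-1)\zeta(f)E(Q)$, and $r$-equivalent if
$E(QD_r)=(r-1)\zeta(f)E(Q)$, for all overlap monomials $Q$ and all
$f(q)=q^p$, $p\ge1$.
\end{df}

The identities then hold for all bounded measurable $Q$ and $f$. Equivalence
implies stability: add the identities for the rows $1,\dots,n$ to $r-n$ times
the identity for row $n+1$. For $r<1$ we put $\rho=(1-r)\zeta$. Equivalence
then reads
\begin{equation}\label{urn}
\text{Law}(q_{i,n+1}\mid\F_n)=\frac1{n-r}
\Big(\rho+\sum_{j\le n,\,j\ne i}\delta_{q_{i,j}}\Big),\qquad i\le n .
\end{equation}
For a probability measure $\mu$ on $[0,1]$, the {\em $\mu$-cascade} is the
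ultrametric state which satisfies \eqref{urn} with $r=0$ and $\rho=\mu$
\cite{P2}. Recall that a nonnegative ultrametric array whose largest entries
are on the diagonal is positive semidefinite.

\subsection{Stability under deformation}

A Gaussian field $K$ with covariance $c(q)$ takes values $K_1,K_2,\dots$ at
the replicas. Given the overlaps they are centered Gaussian with covariance
$c(q_{i,j})$, the diagonal included. (The part $c(1)-c(|\sigma^i|^2)$ of the
variance comes from an independent variable attached to replica $i$, which is
averaged in $\la-\ra$.) For a positive function $w$ of such fields, and a
function $\Psi$ of $n$ replicas and their fields, we set
\begin{equation}\label{deform}
E_w(\Psi)=\frac{\Av\big(\la\Psi\,w_1\cdots w_n\ra\,\la w\ra^{r-n}\big)}
{\Av\la w\ra^r}.
\end{equation}
Our weights will be exponentials and products of hyperbolic cosines. For
bounded continuous $\Psi$, the numerator and the denominator depend only on
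the state and on $c$. They are continuous under weak convergence of the state
and uniform convergence of $c$. As in \cite[Theorem~1.3]{P2}, this is seen by
truncating $w$ and approximating the power by polynomials. Negative moments
of $\la w\ra$ are controlled by Jensen's inequality.

\begin{prop}\label{finite}
A state is $r$-stable if and only if $E_{\exp K}(Q)=E(Q)$ for all overlap
monomials $Q$ and all fields $K$ with covariance $tq^p$, $t>0$, $p\ge1$.
\end{prop}

\pf Let $f(q)=q^p$, and let $U_t(Q)$ be the numerator in \eqref{deform} for
$w=e^K$. Gaussian integration by parts gives
\begin{equation}\label{ode}
\frac{d}{dt}U_t(Q)=\frac r2\,U_t(Q)+\frac12\,U_t(QM_r),
\end{equation}
where $QM_r$ is expanded as in \eqref{M}. At $t=0$ this proves the ``if''
part.

Suppose now that $E$ is $r$-stable. Truncate $K$ to a bounded interval, and
put $w=e^K$, $W=\la w\ra$. For an integer $k\ge0$, apply stability to the
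Gaussian average of $Qw_1\cdots w_{n+k}$, which is a function of the overlaps
of $n+k$ replicas. Collect the terms of \eqref{M} according to whether each
index is among the first $n$ replicas, among the next $k$, or among the
$r-n-k$ unweighted ones. The identity takes the form
\[
\Av\big(W^k(c_0+c_1k+c_2k^2)\big)=0,
\]
with bounded random variables $c_j$ which do not depend on $k$. The left side
is an entire function of $k$ of exponential type, polynomially bounded on the
imaginary axis. By Carlson's theorem it vanishes identically.

At $k=r-n$ all the terms with an unweighted replica drop out. Removing the
truncation, we get $U_t(QM_r)=r(r-1)\zeta(f)U_t(Q)$. By \eqref{ode}, the
ratio $U_t(Q)/U_t(1)$ does not depend on $t$. \bx

\section{Consequences of stability at positive $r$}

Let $v_2=\Var f_{1,2}$, $v_1=\Cov(f_{1,2},f_{1,3})$ and
$v_0=\Cov(f_{1,2},f_{3,4})$. Stability with $Q=f_{1,2}$ says that
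\begin{equation}\label{first}
2v_2+4(r-2)v_1+(r-2)(r-3)v_0=0 .
\end{equation}

\begin{prop}\label{large}
For $r>1$, a state is $r$-stable if and only if $q_{1,2}$ is almost surely
constant.
\end{prop}

\pf The left side of \eqref{first} equals
\[
r(r-1)v_0+4(r-1)(v_1-v_0)+2(v_2-2v_1+v_0).
\]
Let $\bar f_i$ be the average of $f_{i,j}$ over replica $j$, and let
$\bar f=\la f_{1,2}\ra$. The numbers $v_0$, $v_1-v_0$ and $v_2-2v_1+v_0$ are
the variances of $\bar f$, $\bar f_1-\bar f$ and
$f_{1,2}-\bar f_1-\bar f_2+\bar f$. For $r>1$ all three must vanish, and so
$v_2=0$. The converse is clear. \bx

\begin{prop}\label{stabeq}
For $0<r<1$, every $r$-stable state is $r$-equivalent.
\end{prop}

\pf Let $K$ have covariance $tf$ with $f(q)=q^p$. We work under $E_{\exp K}$,
which by Proposition~\ref{finite} gives the overlaps their original law. Put
$V_i=K_i/t-1$. One integration by parts gives
\begin{equation}\label{vel}
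E_{\exp K}(QV_1)=E(QD_r),
\end{equation}
and two give
\begin{align*}
\Var V_1&=(r-1)\big(v_2+(r-2)v_1\big)+1/t,\\
\Cov(V_1,V_2)&=v_2+3(r-2)v_1+(r-2)(r-3)v_0+\zeta(f)/t .
\end{align*}
By \eqref{first} and the Cauchy--Schwarz inequality,
\[
\Var V_1=(1-r)\Cov(V_1,V_2)+O(1/t)\le(1-r)\Var V_1+O(1/t).
\]
Since $r>0$, the variance tends to zero as $t\to\infty$. The mean of $V_1$ is
$(r-1)\zeta(f)$, so the claim follows from \eqref{vel}. \bx

\section{The replica equivalent states}

In this section $r<1$, and we set
\begin{equation}\label{qstar}
q_*=\min\{s\ge-1:\ \rho((s,1])\le1\}.
\end{equation}
For $r\ge0$ this is $-1$. For $r<0$ it is a quantile of the overlap
distribution.

\subsection{Duplication above the threshold}

Let $E$ be $r$-equivalent, and let $\mathcal S_n$ be the support of the law
of $(q_{i,j})_{i,j\le n}$.

\begin{lem}\label{dup}
Let $n\ge2$ and $(a_{i,j})\in\mathcal S_n$. Let $s\ge q_*$ be such that
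$a_{l,n}\le s$ for all $l<n$. Then the matrix has an extension in
$\mathcal S_{n+1}$ with $a_{l,n+1}=a_{l,n}$ for $l<n$ and $a_{n,n+1}\le s$.
\end{lem}

\pf Fix $\eps>0$. Let $\mathcal A$ be the event that
$|q_{i,j}-a_{i,j}|<\eps$ for all $i,j\le n$, and put
\[
W=G\{\sigma:|\sigma\cdot\sigma^l-a_{l,n}|<\eps\ \text{for all }l<n\},\qquad
B=G\{\sigma:\sigma\cdot\sigma^n>s+\eps\}.
\]
Integrating first over $\sigma^n$, we see that $E(1_{\mathcal A}/W)\le1$.

Now condition on $\F_n$, within $\mathcal A$. By \eqref{urn}, the indicators
of the events $q_{n,j}>s+\eps$, $j>n$, form a P\'olya urn. Its initial
weights are $b=\rho((s+\eps,1])\le1$ and $n-r-b>0$. The limiting frequency
$B$ therefore has the law Beta$(b,n-r-b)$, or vanishes if $b=0$. As $b\le1$,
we get $E(1_{\mathcal A}/B)=\infty$.

Thus $W>B$ on a part of $\mathcal A$ of positive probability. There
$\sigma^{n+1}$ has a positive probability of lying in the first set and not
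in the second. Let $\eps\to0$ and use the compactness of $\mathcal S_{n+1}$.
\bx

\begin{lem}\label{geom}
{\rm (i)} Almost surely, if the largest overlap in a triple of replicas is at
least $q_*$, then the other two are equal.

{\rm (ii)} Suppose that $s\ge q_*$, and that a matrix in $\mathcal S_n$,
$n\ge2$, has all its off-diagonal entries at most $s$. Then it remains
positive semidefinite when its diagonal is replaced by $s$.
\end{lem}

\pf For (ii), use Lemma~\ref{dup} repeatedly to replace each replica by $k$
copies with mutual overlaps at most $s$. Realize the resulting matrix by unit
vectors. The barycenters of the $n$ groups have the original scalar products
with each other, and their squared norms are at most $s+2/k$. Let
$k\to\infty$.

For (i), suppose that $a_{2,3}$ is the largest overlap, and apply (ii) with
$s=a_{2,3}$. In a Gram representation of the new matrix the second and third
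vectors coincide. Hence $a_{1,2}=a_{1,3}$. \bx

By (i), $q_{i,j}\ge s$ is an equivalence relation for each $s\in[q_*,1]$. Its
classes for $s=q_*$ will be called {\em clusters}. The overlap of two
replicas from different clusters depends only on the clusters.

\begin{lem}\label{old}
On the event that replica $n+1$ joins the cluster of one of the first $n$
replicas, the conditional law of $(q_{l,n+1})_{l\le n}$ given $\F_n$ is
determined by $r$, $\rho$ and $(q_{i,j})_{i,j\le n}$. So is the conditional
probability of this event.
\end{lem}

\pf For $q_*\le s\le s'$, the intersection of $\{q_{l,n+1}\ge s\}$ and
$\{q_{l',n+1}\ge s'\}$ is the second event if $q_{l,l'}\ge s$, and is empty
otherwise. These events therefore form a $\pi$-system, on which \eqref{urn}
prescribes the probabilities. They determine the cluster which is joined and
the overlaps with its members. The remaining overlaps are those of any
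member. \bx

\begin{thm}\label{pos}
Let $0<r<1$. Every $r$-stable state is ultrametric and has nonnegative
overlaps. For every probability measure $\zeta$ on $[0,1]$ there is exactly
one $r$-stable state in which $q_{1,2}$ has the law $\zeta$.
\end{thm}

\pf The state is $r$-equivalent by Proposition~\ref{stabeq}, and $q_*=-1$.
Lemma~\ref{geom}(i) gives ultrametricity, part (ii) with $n=2$ and
$s=a_{1,2}$ gives positivity, and Lemma~\ref{old} gives uniqueness.

For existence, take the cascade with overlap law
$r\delta_0+(1-r)\tilde\zeta$, where $\tilde\zeta$ is the image of $\zeta$
under $q\mapsto(1+q)/2$. Condition on all the overlaps among the first $n$
replicas being at least $1/2$. Given $\F_n$, the next replica preserves this
property with probability $(n-r)/n$. The conditioned laws are therefore
consistent in $n$. After the substitution $q\mapsto2q-1$ they define a
nonnegative ultrametric array which satisfies \eqref{urn}. \bx

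If a mixture of these states is $r$-stable, the identity with $Q=f_{1,2}$
shows that $\zeta(f)$ has zero variance under the mixing measure, because
$r(r-1)\neq0$. The mixture is thus trivial.

\subsection{The classification for $r<0$}

Put $\theta=-r>0$. Let $\mu$ be a probability measure on $[0,1]$. Let $\nu$
be a probability measure on a Hilbert space, possibly random, which we call
the {\em base}. The pair $(\nu,\mu)$ is {\em admissible} if
$|x|^2\le\min\supp\mu$ for $\nu$-almost all $x$. It then defines a state
$E_{\nu,\mu}$ in three steps.
\begin{itemize}
\item Divide the replicas into {\em families} by the Ewens rule. Replica
$n+1$ joins a family of size $k$ with probability $k/(n+\theta)$, and starts
a new one with probability $\theta/(n+\theta)$. The family weights have the
Poisson--Dirichlet law with parameter $\theta$.
\item Give the families independent positions with law $\nu$. Replicas from
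different families, at positions $x$ and $x'$, have overlap $x\cdot x'$.
\item Within each family take the overlaps from an independent $\mu$-cascade.
\end{itemize}
The array is positive semidefinite. Indeed, subtracting the Gram matrix of
the positions leaves nonnegative ultrametric blocks.

We call the base {\em regular} if there is a nonrandom law $\eta$ such that,
almost surely and for $\nu$-almost every $x$, the product $x\cdot x'$ has the
law $\eta$ when $x'$ has the law $\nu$.

\begin{thm}\label{neg}
For $r<0$, the $r$-equivalent states are exactly the states $E_{\nu,\mu}$
with $(\nu,\mu)$ admissible and $\nu$ regular. For such a state
$\rho=\mu+\theta\eta$. The representation can be chosen so that
$|x|^2\le q_*\le\min\supp\mu$ for $\nu$-almost all $x$.
\end{thm}

\pf In $E_{\nu,\mu}$, condition on $\nu$ and on the families, positions and
overlaps of the first $n$ replicas. Consider the law of $q_{i,n+1}$,
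multiplied by $n+\theta$. A new family contributes $\theta\eta$ to it. The
family of $i$ contributes $\mu+\sum_j\delta_{q_{i,j}}$, where the sum is over
its other members. Any other family contributes $\delta_{q_{i,j}}$ for each
of its members $j$. The total is \eqref{urn} with $\rho=\mu+\theta\eta$.

Conversely, let $E$ be $r$-equivalent. By \eqref{qstar},
$\rho((q_*,1])\le1\le\rho([q_*,1])$. Hence $\rho=\mu+\theta\eta$, with
probability measures $\mu$ on $[q_*,1]$ and $\eta$ on $[-1,q_*]$.
Lemma~\ref{geom}(ii) with $n=2$ shows that $q_*\ge0$.

Put $\alpha=\theta\eta(\{q_*\})$. Suppose that the first $n$ replicas occupy
$k$ clusters, of sizes $n_1,\dots,n_k$. By \eqref{urn}, given $\F_n$, the
next replica
\begin{equation}\label{crp}
\text{joins cluster $j$ with probability }\frac{n_j+\alpha}{n+\theta},\qquad
\text{starts a new one with probability }\frac{\theta-k\alpha}{n+\theta}.
\end{equation}
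The last number can never become negative. So either $\alpha=0$, or
$m=\theta/\alpha$ is an integer and there are at most $m$ clusters.

Let $\pi_k$ be the law of the overlaps of the first $k$ replicas, conditioned
on their lying in distinct clusters ($k\le m$ if $\alpha>0$). These laws are
exchangeable. They are consistent, since the probabilities in \eqref{crp} do
not involve the values of the overlaps. By Lemma~\ref{geom}(ii), they are
carried by matrices which are positive semidefinite when given the diagonal
$q_*$.

An $r$-equivalent state is determined by $\rho$ and the $\pi_k$. To see this,
fix the partition of $n$ replicas into $k$ clusters, and relabel so that the
first $k$ replicas are in distinct clusters. Then use \eqref{crp} and $\pi_k$
for these, and Lemma~\ref{old} for each of the others. It remains to find a
regular base for which $E_{\nu,\mu}$ has the given $\eta$ and $\pi_k$.

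Suppose that the first $k$ replicas are in distinct clusters. Restrict
\eqref{urn} to $[-1,q_*)$, and subtract the contributions of the clusters
$2,\dots,k$ given by \eqref{crp}. We find
\begin{equation}\label{new}
(k+\theta)\,\text{Prob}(q_{1,k+1}\in\cdot\,,\ \text{new cluster}\mid\F_k)
=\theta\eta-\alpha\delta_{q_*}-\alpha\sum_{j=2}^k\delta_{q_{1,j}} .
\end{equation}

If $\alpha=0$, the $\pi_k$ define an infinite array. By the Dovbysh--Sudakov
theorem its off-diagonal entries are $x_i\cdot x_j$, where the $x_i$ are
sampled from a random measure $\nu$ on the ball of radius $\sqrt{q_*}$. By
\eqref{new}, the variables $x_1\cdot x_j$, $j\ge2$, are independent with law
$\eta$. The law of large numbers shows that $\nu$ is regular. The clusters of
$E_{\nu,\mu}$ are its families, so it has the required $\pi_k$.

If $\alpha>0$, realize $\pi_m$ by random vectors $x_1,\dots,x_m$ of squared
norm $q_*$, and let $\nu$ be uniform on them. For $k=m$ the left side of
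\eqref{new} vanishes, so that $\eta=m^{-1}\sum_{j\le m}\delta_{x_1\cdot x_j}$.
By exchangeability $\nu$ is regular. A cluster of $E_{\nu,\mu}$ consists of
all the families at one position, and again the $\pi_k$ agree. \bx

\noindent{\bf Examples.} The uniform measure on a finite dimensional sphere
centered at the origin is regular. So is the uniform measure on vectors with
Gram matrix $I+\eps A$, where $A$ is the adjacency matrix of a regular graph
and $\eps>0$ is small. Take $\mu=\delta_1$ and $\eps=1/3$, and let the graph
be either two disjoint triangles or a hexagon. For each $r<0$ this gives two
$r$-equivalent states with the same $\zeta$. The first is ultrametric and the
second is not.

\section{The Parisi formula at negative $r$}

Let $\psi(q)=q\xi'(q)-\xi(q)$. For a probability measure $\mu$ on $[0,1]$,
let $\Phi_\mu(s,y)$ solve the Parisi equation
\[
\partial_s\Phi+\tfrac12\xi''(s)\big(\partial_y^2\Phi
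+\mu([0,s])(\partial_y\Phi)^2\big)=0,\qquad \Phi(1,y)=\ln2\cosh y .
\]
For $0\le q\le\min\supp\mu$ and a standard Gaussian variable $g$, put
\[
\PP_r(q,\mu)=\frac1r\ln\Av\exp\Big(r\,\Phi_\mu\big(q,h+\sqrt{\xi'(q)}\,g\big)\Big)
-\frac12\Big(\psi(1)-\int\psi\,d\mu+r\psi(q)\Big).
\]

\begin{thm}\label{formula}
Let $\xi(q)=\sum_{p=1}^Pb_pq^p$, with $b_p\ge0$, be convex on $[-1,1]$ and
not linear. Then for every $h\in\mathbb R$ and $r<0$,
\begin{equation}
\lim_{N\to\infty}\frac1{rN}\ln\Av Z_N^r
=\min\big\{\PP_r(q,\mu):\ 0\le q\le\min\supp\mu\big\}.
\end{equation}
\end{thm}

We write $\phi_N=(rN)^{-1}\ln\Av Z_N^r$. The proof occupies the rest of this
section, with three finite volume estimates left to the Appendix.

\subsection{The cavity functional of $E_{\nu,\mu}$}

We first state the known facts which will be used. Put
$u=\partial_y\Phi_\mu$. This function and its $y$-derivatives are bounded and
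continuous, with $|u|<1$ and $\partial_yu>0$. Let $s_0\le\min\supp\mu$, and
let $X$ solve
\begin{equation}\label{sde}
dX_s=\xi''(s)\mu([0,s])u(s,X_s)\,ds+\sqrt{\xi''(s)}\,dB_s,\qquad X_{s_0}=y .
\end{equation}
Then $u(s,X_s)$ is a martingale which ends at $\tanh X_1$, and
\begin{equation}\label{ito}
\frac d{ds}\Av u(s,X_s)^2=\xi''(s)\Av\,(\partial_yu(s,X_s))^2 .
\end{equation}
For $\mu_t=(1-t)\mu+t\mu'$ one has
\begin{equation}\label{var}
\frac d{dt}\Phi_{\mu_t}(s_0,y)\Big|_{t=0+}
=\frac12\int_{s_0}^1\xi''(s)\,(\mu'-\mu)([0,s])\,\Av u(s,X_s)^2\,ds .
\end{equation}
For these facts see \cite{AuC,C}. Next, let $z^{(1)},z^{(2)},\dots$ be
independent fields over the $\mu$-cascade with covariance
$\xi'(q)-\xi'(s_0)$. The following hold \cite{BS,P2,AJ}.
\begin{itemize}
\item[(C1)] $\Av\ln\la\prod_i2\cosh(y_i+z^{(i)})\ra=\sum_i\Phi_\mu(s_0,y_i)$.
This is the marginal additivity of \cite{AC}. Also
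$\Av\ln\la e^{K}\ra=\frac12(c(1)-\int c\,d\mu)$ if $K$ has covariance $c$.
\item[(C2)] Deform the cascade by $2\cosh(y+z^{(1)})$, as in \eqref{deform}
with $r=0$. Then the value of $y+z^{(1)}$ at a replica has the law of $X_1$.
The overlap of two replicas has the law $\mu$. Given that it equals $s$, the
product of $\tanh(y+z^{(1)})$ at the two replicas has mean $\Av u(s,X_s)^2$.
\end{itemize}

Over $E_{\nu,\mu}$, a field $z$ with covariance $\xi'$ is a sum of two
independent parts. The first is a field $z_0(x)$ on the base, with covariance
$\xi'(x\cdot x')$. The second is independent from family to family, and has
covariance $\xi'(q)-\xi'(|x|^2)$ in a family at $x$. A field $\kappa$ with
covariance $\psi$ splits in the same way.

Let $w$ be a weight built from such fields, and let $Y$ be its average over
one family. Condition on $\nu$ and on the base fields, and let $\Lambda$ be
the conditional mean of $\ln Y$. The families of the successive replicas,
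each with its position, cascade and fields, are samples from a Dirichlet
process $\mathcal D$ whose parameter has total mass $\theta$. Moreover
$\la w\ra=\int Y\,d\mathcal D$. For a Dirichlet process with parameter
measure $\varpi$, the Cifarelli--Regazzini identity \cite{CR,TVY} states that
\[
\Av\Big(\int Y\,d\mathcal D\Big)^{-|\varpi|}=\exp\Big(-\int\ln Y\,d\varpi\Big)
\]
whenever $\ln Y$ is $\varpi$-integrable. Conditioning on $n$ samples adds $n$
unit atoms to the parameter \cite{F}. Hence, for $n\ge0$,
\begin{equation}\label{MK}
\Av\big(\la w\ra^{r-n}\mid\nu,\ \text{base fields, families of the replicas }
1,\dots,n\big)=\frac{e^{r\Lambda}}{Y_1\cdots Y_n},
\end{equation}
where $Y_l$ belongs to the family of replica $l$. Comparison with
\eqref{deform} gives the following description.

\begin{lem}\label{tilt}
Under $E_w$, the joint law of $\nu$ and the base fields is reweighted by
$e^{r\Lambda}$. Given these, the partition into families and the data of the
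families keep their original law. Within its family, each replica is sampled
with the normalized weight $w/Y$.
\end{lem}

For an admissible pair with a nonrandom base, not necessarily regular, define
\begin{equation}\label{big}
\begin{split}
\PP_r(\nu,\mu)={}&\frac1r\ln\Av\exp\Big(r\int\Phi_\mu\big(|x|^2,h+z_0(x)\big)\,\nu(dx)\Big)\\
&-\frac12\Big(\psi(1)-\int\psi\,d\mu+r\iint\psi(x\cdot x')\,\nu(dx)\nu(dx')\Big).
\end{split}
\end{equation}
If $\nu=\delta_x$, this is $\PP_r(|x|^2,\mu)$. Let $z^{(1)},\dots,z^{(N)}$
now be independent copies of $z$. By (C1) and \eqref{MK} with $n=0$, for
every $N\ge1$,
\begin{equation}\label{eval}
N\PP_r(\nu,\mu)=\frac1r\ln\Av\Big\la\prod_{i\le N}2\cosh(h+z^{(i)})\Big\ra^r
-\frac1r\ln\Av\big\la e^{\sqrt N\kappa}\big\ra^r .
\end{equation}

\subsection{A variational principle with a base}

When the covariance $C_t$ of a Gaussian Hamiltonian is varied, integration by
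parts gives
\begin{equation}\label{interp}
\frac d{dt}\,\frac1r\ln\Av Z_t^r=\frac12\,
\frac{\Av\big(Z_t^r\,\la\dot C_t(1,1)-(1-r)\dot C_t(1,2)\ra_t\big)}{\Av Z_t^r},
\end{equation}
where $1$ and $2$ denote replicas. Following \cite{G,ASS,T}, we take
\[
Z_t=\sum_{\tau\in\{-1,1\}^N}\Big\la\exp\Big(\sqrt t\,H_N(\tau)+\sqrt{tN}\,\kappa
+\sum_i\tau_i\big(h+\sqrt{1-t}\,z^{(i)}\big)\Big)\Big\ra .
\]
Then $\dot C_t(1,1)=0$. If $R$ is the overlap of $\tau^1$ and $\tau^2$, then
$\dot C_t(1,2)=N(\xi(R)-R\xi'(q_{1,2})+\psi(q_{1,2}))$, which is nonnegative
by convexity. Thus \eqref{eval} yields
\begin{equation}\label{upper}
\phi_N\le\PP_r(\nu,\mu)\qquad\text{for all $N$ and all admissible }(\nu,\mu).
\end{equation}

For the lower bound we modify the model in two ways. We replace the
covariance by
\[
C_N(q)=N\xi(q)+\sqrt N\sum_{p\ge1}2^{-p}q^p .
\]
We also confine the magnetization $S=\sum_i\sigma_i$, by replacing $e^{hS}$
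with
\begin{equation}\label{omega}
\omega(S)=\exp\Big(hS-\frac{(S-a)^2}{2L}\Big),\qquad L=N^{1/4}.
\end{equation}
Let $A_N$ be the maximum over $a\in\mathbb R$ of $r^{-1}\ln\Av Z^r$ for the
modified model, and let $a_N$ be a maximizer. The derivative in $a$ vanishes
there. So $a_N$ is the mean of $S$ in the {\em weighted ensemble}
$\Av(Z^r\la-\ra)/\Av Z^r$. The confinement decreases $Z$, and hence
\eqref{interp} gives $A_N\le N\phi_N+O(\sqrt N)$. Consequently
\begin{equation}\label{cesaro}
\liminf_{N\to\infty}\,(A_{N+1}-A_N)\le\liminf_{N\to\infty}\phi_N .
\end{equation}

Consider the system of $N+1$ spins with covariance $C_{N+1}$, but with
$a=a_N$ and $L=N^{1/4}$. Its value of $r^{-1}\ln\Av Z^r$ is at most
$A_{N+1}$. Write its Hamiltonian as $H'(\sigma)+\sigma_{N+1}z_N(\sigma)$,
with $\sigma\in\{-1,1\}^N$. The fields $H'$ and $z_N$ are independent, with
covariances
\[
\frac12\Big[C_{N+1}\Big(\frac{Nq+1}{N+1}\Big)\pm
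C_{N+1}\Big(\frac{Nq-1}{N+1}\Big)\Big].
\]
Up to uniform errors $O(N^{-1/2})$, these equal $C_N(q)-\psi(q)$ and
$\xi'(q)$. Let $E'_N$ be the weighted ensemble of $H'$ with the weight
$\omega$.

The sum over the last spin produces the factor
$2e^{-1/2L}\cosh(h+\lambda+z_N)$, where $\lambda=-(S-a_N)/L$. We claim that
$\lambda$ is negligible. The covariance of $H'$ differs from $C_N$ by a
bounded amount. Along the interpolation between them, the logarithmic
derivative of $\Av(Z^r\la\Psi\ra)$ is therefore bounded, uniformly over the
positive functions $\Psi$ of one replica. So Proposition~\ref{app}(a),
applied to $C_N$, gives
\[
E'_N\exp\big(N^{1/20}|\lambda|\big)\le\text{const}.
\]
In particular $e^{|\lambda|}\to1$ in every $L^p$, and $\lambda$ may be
dropped in the limits below.

Pass to a subsequence along which the lower limit on the left of
\eqref{cesaro} is attained and the overlap laws under $E'_N$ converge. In the
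covariance of $H'$ the coefficient of $q^p$ is at least $4^{-p}\sqrt N$. The
limit state is thus $r$-equivalent by Proposition~\ref{app}(b). By
Theorem~\ref{neg} it is $E_{\nu,\mu}$, with a regular and possibly random
base. We take the representation constructed in the proof of that theorem.

Comparing both systems with that of $H'$, we get
\[
\liminf_{N\to\infty}\phi_N\ge\frac1r\ln\Av\la2\cosh(h+z)\ra^r
-\frac1r\ln\Av\la e^\kappa\ra^r=\frac1r\ln\Av e^{r\PP_r(\nu,\mu)} .
\]
The equality follows from \eqref{eval} with $N=1$, because regularity makes
the second line of \eqref{big} nonrandom. But \eqref{upper} applies to each
realization of $\nu$. It follows that $\phi=\lim\phi_N$ exists, and that
\begin{equation}\label{min}
\PP_r(\nu,\mu)=\phi=\min_{(\nu',\mu')\text{ admissible}}\PP_r(\nu',\mu')
\qquad\text{almost surely}.
\end{equation}

\subsection{The base is a single point}

It remains to prove that $\eta=\delta_{q_*}$. Since $|x|^2\le q_*$, this
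forces $\nu=\delta_x$ with $|x|^2=q_*$, and Theorem~\ref{formula} then
follows from \eqref{min}. We assume instead that $\eta([-1,q_*))>0$.

Put $w=2\cosh(h+z)$. In the system of $N+1$ spins the sites are exchangeable.
Against any function of the overlaps, a quantity attached to the last site
can therefore be replaced by its average over the sites. Applying this to
$\sigma^1_{N+1}\sigma^2_{N+1}$, and then to the quantity in
Proposition~\ref{app}(c), we obtain in the limit
\begin{align}
E_w\big(\tanh(h+z_1)\tanh(h+z_2)\mid q_{1,2}\big)&=q_{1,2},\label{self}\\
E_w\big(A(z_1,z_2)\mid(q_{i,j})_{i,j\ge1}\big)&=0,\label{sym}
\end{align}
for every bounded Lipschitz antisymmetric function $A$. Here $z_l$ is the
value of $z$ at replica $l$.

Lemma~\ref{tilt} describes $E_w$. By \eqref{min}, the law of $\nu$ is
unchanged. Given $\nu$, the Gaussian law of $z_0$ is reweighted by
\begin{equation}\label{lc}
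\exp\Big(-\theta\int\Phi_\mu(|x|^2,h+z_0(x))\,\nu(dx)\Big),
\end{equation}
which is a log-concave function of $z_0$. From now on $z_0$ has this
reweighted law. To a family at $x$ attach a solution $X^x$ of \eqref{sde},
started from $h+z_0(x)$ at time $|x|^2$. Different families are given
independent noises. By (C2), the values of $h+z$ at replicas from different
families are distributed as the corresponding variables $X_1^x$. Set
\[
\Gamma(s)=\Av\int u(s,X^x_s)^2\,\nu(dx)\quad(s\ge q_*),\qquad
q_1=\min\supp\mu .
\]

For two replicas of the same family with overlap $s$, the product of
hyperbolic tangents in \eqref{self} has mean $\Gamma(s)$, by (C2). Replicas
of different families can have overlap at least $q_*$ only if $x=x'$ and
$|x|^2=q_*$, and then the mean is $\Gamma(q_*)$. Hence $\Gamma(s)=s$ for
$\mu$-almost every $s$. By continuity, and since $|u|<1$,
\begin{equation}\label{fix}
\Gamma(q_1)=q_1<1 .
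\end{equation}

\begin{lem}\label{exch}
For almost every $(\nu,x,x')$ with $x\cdot x'<q_*$, the pair
$(X^x_{q_1},X^{x'}_{q_1})$ is exchangeable.
\end{lem}

\pf The overlap array determines the scalar products between the positions of
distinct clusters. These positions are an infinite independent sample from
$\nu$ if $\alpha=0$, and are the $m$ atoms of $\nu$ otherwise. On the event
$q_{1,2}<q_*$, the array therefore determines $\nu$ and the positions $x,x'$
of the first two replicas, up to an isometry. So \eqref{sym} shows that
$(X^x_1,X^{x'}_1)$ is exchangeable for almost every $(\nu,x,x')$.

On $[q_1,1]$ the two coordinates solve the same equation with independent
noises. In the time variable $t=\xi'(s)$, the pair is a planar Brownian
motion with a drift $b$ which is bounded together with its space derivatives.
At times after $q_1$, the antisymmetric part of its law has a density $v$ in
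$H^2(\mathbb R^2)$, and
\[
\|\partial_tv-\tfrac12\Delta v\|_{L^2}=\|\operatorname{div}(bv)\|_{L^2}
\le\text{const}\,\|v\|_{H^1}.
\]
By backward uniqueness \cite{LM}, a solution of this inequality which
vanishes at the final time vanishes at all earlier times. The claim follows
by letting $s$ decrease to $q_1$. \bx

Fix such a triple. Write $X=X^x_{q_1}$, $X'=X^{x'}_{q_1}$ and
$u=u(q_1,\cdot)$. There is no drift before time $q_1$. Without the factor
\eqref{lc}, the variables $X+X'$ and $X-X'$ would thus be independent and
Gaussian. The second would have mean zero and variance
\[
\gamma=2\big(\xi'(q_1)-\xi'(x\cdot x')\big),\qquad
0<\gamma\le2\xi''(q_1)\,(q_1-x\cdot x') .
\]
Here we used that $\xi'$ is strictly increasing and that
$|x\cdot x'|\le q_1$.

By Pr\'ekopa's theorem, the factor \eqref{lc} multiplies the law of $(X,X')$
by a positive log-concave function. Given $X+X'=2y$, the difference $X-X'$
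therefore has a density $p(t)\propto e^{-t^2/2\gamma-V(t)}$ with $V$ convex.
By Lemma~\ref{exch}, $V$ is even. It is then nondecreasing on $[0,\infty)$,
so that
\[
\int_s^\infty t\,p(t)\,dt\le\gamma\,p(s),\qquad s\ge0 .
\]
The function $F(t)=u(y+t/2)-u(y-t/2)$ is odd, and so
$F(t)^2\le t\int_0^tF'(s)^2ds$. This inequality is strict for large $|t|$,
since $F$ is bounded and strictly increasing. The last two inequalities give
$\int F^2p<\gamma\int F'^2p$. Hence, for the fixed triple,
\begin{equation}\label{key}
\Av\big(u(X)-u(X')\big)^2<(q_1-x\cdot x')\,\xi''(q_1)\,
\Av\big(u'(X)^2+u'(X')^2\big).
\end{equation}

Now integrate over the pairs with $x\cdot x'<q_*$, and average over $\nu$.
Put $I=\int_{[-1,q_*)}(q_1-s)\,\eta(ds)$, which is positive. By regularity,
$x\cdot x'$ is independent of $(\nu,x)$, and also of $(\nu,x')$. The left
side of \eqref{key} gives $2I$, by \eqref{fix}, \eqref{self} and the
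martingale property. The right side gives $2I\,\Gamma'(q_1)$, by \eqref{ito}.
Thus $\Gamma'(q_1)>1$, and $\Gamma(s)>s$ on some interval $(q_1,q_1+\eps]$.

Let $\mu'$ be obtained from $\mu$ by moving the mass of $[q_1,q_1+\eps)$ to
$q_1+\eps$, and let $\mu_t=(1-t)\mu+t\mu'$. The pairs $(\nu,\mu_t)$ are
admissible. By \eqref{var}, and since $\psi'(s)=s\xi''(s)$,
\[
\frac d{dt}\Av\PP_r(\nu,\mu_t)\Big|_{t=0+}
=-\frac12\int_{q_1}^{q_1+\eps}\xi''(s)\,\mu([q_1,s])\,\big(\Gamma(s)-s\big)\,ds<0 .
\]
This contradicts \eqref{min}, and completes the proof of
Theorem~\ref{formula}. \bx

\section{Comments}

The new states at $r<0$ have a simple origin. The weight $Z^r$ penalizes
whichever configuration is in the lead, and so brings distant configurations
to a tie. Take $m$ Gaussian energies with covariance $\beta^2C$, where $C$ is
invertible and has constant row sums. Their mean is independent of their
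differences. The factor $Z^{-\theta}$ therefore multiplies the law of the
Gibbs weights $w_i$ by $\prod_iw_i^{\theta/m}$. As $\beta\to\infty$ these
weights converge to the Dirichlet law with parameters $\theta/m$. The graph
examples of Section~4 are thus limits of actual Gaussian ensembles.

Replica equivalence implies ultrametricity for $0\le r<1$, and for no
negative $r$. In Theorem~\ref{formula} a hierarchical answer is obtained for
a different reason: a base with more than one point would violate the local
minimality condition $\Gamma'(q_1)\le1$, which is of de Almeida--Thouless
type.

Two questions remain open. For $r<0$ we have classified the $r$-equivalent
states, and not all the $r$-stable ones. By Lemma~\ref{tilt},
Proposition~\ref{finite} and the stability of the cascades, the latter
include $E_{\nu,\mu}$ for every nonrandom base, regular or not. Also, the
state identified in Section~5 belongs to a perturbed system with confined
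magnetization. We do not determine the limiting overlap law of the weighted
ensemble of the original Hamiltonian.

\appendix
\section{Appendix}

Here we prove the finite volume estimates used in Section~5. Let $r<0$. Let
$H$ be a centered Gaussian field on $\{-1,1\}^N$ with covariance
$C(q)=\sum_{p\ge0}c_pq^p$, where $c_p\ge0$ and $C'(1)+C''(1)=O(N)$. Let
$Z=\sum_\sigma\omega(S)e^{H(\sigma)}$, with $\omega$ as in \eqref{omega} and
$\frac12N^{1/4}\le L\le N^{1/4}$. We write
$E^{(N)}=\Av(Z^r\la-\ra)/\Av Z^r$. Let $\sigma^{(i)}$ be $\sigma$ with spin
$i$ reversed, and let
$h_i(\sigma)=\frac12\sigma_i(H(\sigma)-H(\sigma^{(i)}))$ be the local field.

\begin{prop}\label{app}
The following hold as $N\to\infty$, uniformly in $a$.
\begin{itemize}
\item[\rm(a)] $E^{(N)}\exp\big(N^{-1/5}|S-E^{(N)}S|\big)$ is bounded.
\item[\rm(b)] Fix $p\ge1$ and $f(q)=q^p$. If $c_p\ge4^{-p}\sqrt N$, then
$E^{(N)}(QD_r)-E^{(N)}(Q)E^{(N)}(D_r)\to0$ for every overlap monomial $Q$.
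\item[\rm(c)] If $A$ is bounded, Lipschitz and antisymmetric, and
$T=N^{-1}\sum_iA(h_i(\sigma^1),h_i(\sigma^2))$, then $E^{(N)}|T|\to0$.
\end{itemize}
\end{prop}

\pf Write $H(\sigma)=v(\sigma)\cdot g$ with a standard Gaussian vector $g$.
Given $n$ replicas, $g$ has a density proportional to
\[
e^{-|g|^2/2+v\cdot g}\,Z^{r-n},\qquad v=\sum_{l\le n}v(\sigma^l).
\]
Since $\ln Z$ is convex, the Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{BL}
\Var F\le\text{mean of }|\nabla F|^2
\end{equation}
under this law, whatever the vector $v$. In particular, a change of $v$ by
$d$ moves the mean of an $\ell$-Lipschitz function by at most $\ell|d|$.
Further, suppose that $|d\cdot v(\tau)|\le c$ for all $\tau$. The shift
$g\to g+d$ then shows that
\begin{equation}\label{shift}
\big|\ln E^{(N)}(e^{d\cdot g}\mid\sigma^1,\dots,\sigma^n)-|d|^2/2\big|
\le(2n-r)c .
\end{equation}

For a fixed $\sigma$ and $i\ne j$, put
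\[
\Delta_i=H(\sigma^{(i)})-H(\sigma),\qquad
\Delta_{ij}=H(\sigma^{(i)(j)})-H(\sigma)-\Delta_i-\Delta_j .
\]
Under the Gaussian law, the variance of $\Delta_i$ and its covariance with
any $H(\tau)$ are first differences of $C$, and so are $O(1)$. For
$\Delta_{ij}$ the same quantities are $O(1/N)$, and so is
$\Cov(\Delta_i,\Delta_j)$. The Gram matrix of the vectors $\nabla\Delta_i$
therefore has bounded norm. By \eqref{shift}, all the conditional exponential
moments of $\Delta_i$ and of $\sqrt N\Delta_{ij}$ are bounded.

(a) The probability that $S=k$ is proportional to
$\binom N{(N+k)/2}\omega(k)\pi_k$, where $\pi_k=\Av(e^{H(\sigma)}Z^{r-1})$
for any $\sigma$ with $S=k$. Let $-N<k\le0$. Condition on a replica $\sigma$
with $S=k-2$, and let $J$ be the set of its negative spins, so that
$|J|\ge N/2$. For distinct $i,j\in J$, the conditional means of
$Y_i=e^{\Delta_i}$ and of $Y_iY_je^{\Delta_{ij}}$ are $\pi_k/\pi_{k-2}$ and
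$\pi_{k+2}/\pi_{k-2}$. The first is bounded above and below.

By \eqref{BL}, $\Var\sum_{i\in J}Y_i=O(N)$. Exchangeability then gives
$\Cov(Y_i,Y_j)=O(1/N)$. The factor $e^{\Delta_{ij}}$ changes the mean by
$O(N^{-1/2})$. Hence
\[
\pi_{k+2}\,\pi_{k-2}/\pi_k^2=1+O(N^{-1/2}).
\]
The same holds for $0<k<N$, by using the positive spins.

The binomial coefficients are log-concave, and the second difference of
$\ln\omega$ is $-4/L$. For large $N$, the second differences of the logarithm
of the law of $S$ are therefore at most $-2N^{-1/4}$. If $k_0$ is a mode, the
value $k_0\pm2j$ has probability at most $\exp(-j(j-1)N^{-1/4})$. This
implies (a).

(b) Write $H=\sqrt{c_p}\,K+H''$ with independent terms, where $K$ has
covariance $q^p$. Integration by parts gives
\[
E^{(N)}(QK(\sigma^1))=\sqrt{c_p}\,\big(E^{(N)}(Q)+E^{(N)}(QD_r)\big).
\]
It is thus enough to show that $\Var K(\sigma^1)=o(\sqrt N)$.

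Given $\sigma^1$, the variance is at most $1$ by \eqref{BL}, and the mean
depends only on $S$. Reversing one spin changes this mean by $O(1)$. Indeed,
it changes $v$ by a bounded vector, and $K(\sigma^{(i)})-K(\sigma)$ has a
bounded conditional mean by \eqref{shift}. So
$\Var K(\sigma^1)\le1+\text{const}\cdot\Var S$, which is $O(N^{2/5})$ by (a).

(c) As a function of $g$, $T$ is $O(N^{-1/2})$-Lipschitz. Its variance given
$\sigma^1,\sigma^2$ is therefore $O(1/N)$. If the two replicas have the same
magnetization, some permutation of the sites exchanges them. This permutation
preserves the conditional law of $H$ and reverses the sign of $T$, so the
conditional mean of $T$ is zero.

Reversing spin $j$ of $\sigma^1$ changes $v$ by a bounded vector, leaves
$h_j(\sigma^1)$ unchanged, and changes the other $h_i(\sigma^1)$ by
$\pm\Delta_{ij}/2$. It therefore changes the conditional mean of $T$ by
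$O(N^{-1/2})$. Altogether,
\[
E^{(N)}|T|\le\text{const}\cdot N^{-1/2}
\big(1+E^{(N)}|S(\sigma^1)-S(\sigma^2)|\big),
\]
and this tends to zero by (a). \bx

\begin{thebibliography}{99}\small

\bibitem{AC} M. Aizenman and P. Contucci, On the stability of the quenched
state in mean field spin glass models, J. Stat. Phys. {\bf 92} (1998).

\bibitem{ASS} M. Aizenman, R. Sims and S. Starr, Extended variational
principle for the Sherrington--Kirkpatrick spin-glass model, Phys. Rev. B
{\bf 68} (2003).

\bibitem{A} L.-P. Arguin, Competing particle systems and the
Ghirlanda--Guerra identities, Electron. J. Probab. {\bf 13} (2008).

\bibitem{AA} L.-P. Arguin and M. Aizenman, On the structure of
quasi-stationary competing particle systems, Ann. Probab. {\bf 37} (2009).

\bibitem{ACh} L.-P. Arguin and S. Chatterjee, Random overlap structures:
properties and applications to spin glasses, arXiv:1011.1823.

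\bibitem{AL} P. M. Aronow and P. Lopatto, Overlap structure of mixed even
$p$-spin models, arXiv:2609.17442.

\bibitem{AuC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique
minimizer, Commun. Math. Phys. {\bf 335} (2015).

\bibitem{AJ} A. Auffinger and A. Jagannath, On spin distributions for generic
$p$-spin models, J. Stat. Phys. {\bf 174} (2019).

\bibitem{BS} E. Bolthausen and A.-S. Sznitman, On Ruelle's probability
cascades and an abstract cavity method, Commun. Math. Phys. {\bf 197} (1998).

\bibitem{BM} J. Boursier and J.-C. Mourrat, Free energy of non-convex
multi-species Ising spin glasses with external fields, arXiv:2610.18350.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. {\bf 22}
(1976).

\bibitem{CHI} H.-B. Chen, F.-H. Ho and V. Issa, Free energy of non-convex
vector spin glasses, arXiv:2610.18744.

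\bibitem{C} W.-K. Chen, Variational representations for the Parisi functional
and the two-dimensional Guerra--Talagrand bound, Ann. Probab. {\bf 45} (2017).

\bibitem{CR} D. M. Cifarelli and E. Regazzini, Distribution functions of
means of a Dirichlet process, Ann. Statist. {\bf 18} (1990).

\bibitem{DFM} V. Dotsenko, S. Franz and M. M\'ezard, Partial annealing and
overfrustration in disordered systems, J. Phys. A {\bf 27} (1994).

\bibitem{F} T. S. Ferguson, A Bayesian analysis of some nonparametric
problems, Ann. Statist. {\bf 1} (1973).

\bibitem{GG} S. Ghirlanda and F. Guerra, General properties of overlap
probability distributions in disordered spin systems. Towards Parisi
ultrametricity, J. Phys. A {\bf 31} (1998).

\bibitem{G} F. Guerra, Broken replica symmetry bounds in the mean field spin
glass model, Commun. Math. Phys. {\bf 233} (2003).

\bibitem{H} F.-H. Ho, Convergence of the free energy of vector spin glasses
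with non-convex interactions, arXiv:2609.39307.

\bibitem{K} I. Kondor, Parisi's mean-field solution for spin glasses as an
analytic continuation in the replica number, J. Phys. A {\bf 16} (1983).

\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans
les probl\`emes mixtes paraboliques, Math. Scand. {\bf 8} (1960).

\bibitem{P1} D. Panchenko, The Parisi ultrametricity conjecture, Ann. of
Math. {\bf 177} (2013).

\bibitem{P2} D. Panchenko, {\em The Sherrington--Kirkpatrick Model},
Springer, 2013.

\bibitem{Pa} G. Parisi, On the probabilistic formulation of the replica
approach to spin glasses, arXiv:cond-mat/9801081.

\bibitem{Pei} Y. R. Pei, Upper deviations of the Sherrington--Kirkpatrick
free energy: the fifth-order law and the onset of constrained Parisi
measures, arXiv:2610.06480.

\bibitem{R} D. Ruelle, A mathematical reformulation of Derrida's REM and
GREM, Commun. Math. Phys. {\bf 108} (1987).

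\bibitem{T} M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and
the Parisi hypothesis, J. Stat. Phys. {\bf 126} (2007).

\bibitem{TVY} N. Tsilevich, A. Vershik and M. Yor, An infinite-dimensional
analogue of the Lebesgue measure and distinguished properties of the gamma
process, J. Funct. Anal. {\bf 185} (2001).

\end{thebibliography}
\end{document}
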